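\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\A}{\mathscr{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\lam}{\underline{\lambda}}

\title{Second-Order Convergence of Riemannian Gauss-Newton\\ for Low-rank Tensor Estimation: A Short Proof}
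\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Zhang proved that the Riemannian Gauss-Newton (RGN) method estimates a tensor of low Tucker rank from noisy linear measurements at a quadratic rate, until it reaches the noise level. We give a short, self-contained proof of their theorem. The new step is to bound the tangential part of the error from below, rather than the normal part from above. This replaces a telescoping expansion and a subspace perturbation bound by the Pythagorean theorem, and it gives a curvature estimate with the sharp constant $1$ for every tensor order $d$. With that estimate, the Cauchy-Schwarz inequality suffices for the least squares step. The result is also stronger: restricted isometry is needed only at rank $2\br$ instead of $3\br$, and the coefficient of the quadratic term is smaller by a factor of at least $d/\sqrt2$.
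\end{abstract}

\section{Introduction}\label{sec:intro}

Tensor regression, tensor denoising and many other problems with multiway data are instances of the linear model
\begin{equation}\label{eq:model}
\y=\A(\X^*)+\eps .
\end{equation}
The vector $\y\in\mathbb{R}^n$ and the linear map $\A:\mathbb{R}^{p_1\times\cdots\times p_d}\to\mathbb{R}^n$ are given, and the noise $\eps$ is arbitrary. The unknown tensor $\X^*$ has order $d\ge2$ and Tucker rank $\br=(r_1,\ldots,r_d)$.

The Riemannian Gauss-Newton (RGN) method fits \eqref{eq:model} by least squares over the tangent space at the current iterate, and then truncates the fit to rank $\br$. The main theorem of \citet[Theorem 1]{LZ23} states that, under restricted isometry, the error after one such step is at most a multiple of the square of the previous error, plus a noise term. Their guarantees for tensor regression and tensor SVD are derived from it. The purpose of this paper is to prove that theorem by simpler means.

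\subsection{Our Contributions}

Let $\X$ be the current iterate, $T$ its tangent space, and $\E=\X^*-\X$ the error. Let $\lam$ be the smallest nonzero singular value among the matricizations of $\X^*$. RGN converges quadratically because the part of $\E$ normal to $T$ is of second order. \citet{LZ23} expand this normal part into $d$ terms. They rewrite each term through the difference between the singular subspaces of $\X$ and $\X^*$, and then apply a perturbation bound.

We look at the tangential part instead, because it is already an orthogonal sum of one core block and one block per mode. Put $\rho=\|\E\|/\lam$, and consider the portion of $\E$ that leaves the mode-$k$ column space of $\X$. A two-line matrix computation shows that the $k$th block captures a fraction at least $1-\rho^2$ of the squared norm of this portion. These portions and the core block together cover $\E$, so $T$ captures a fraction at least $1-\rho^2$ of $\|\E\|^2$. In other words,
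\begin{equation}\label{eq:curv}
\|\X^*-P_T\X^*\|\le\|\X-\X^*\|^2/\lam .
\end{equation}
Overlaps between the portions can only help a lower bound, so they need no bookkeeping. The singular subspaces of the two tensors are never compared.

The earlier form of \eqref{eq:curv} has an extra factor $d$. Saving this factor lets us give up a factor $\sqrt2$ in the least squares step, which then reduces to a single inner product. We need neither the inverse of the normal operator nor a restricted orthogonality lemma. Table~\ref{tab} compares the two proofs. Apart from basic linear algebra, the only result we quote is the Eckart-Young theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.5cm}|p{6.5cm}|p{4.2cm}}
\hline
 & \citet{LZ23} & This paper\\
\hline
Distance from $\X^*$ to $T$ & telescoping expansion and a quoted subspace perturbation bound (Lemma 9) & Pythagorean theorem\\
\hline
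Least squares step & spectrum of the normal operator, error formula through its inverse, restricted orthogonality (Lemmas 6, 7, 8, 10) & Cauchy-Schwarz inequality\\
\hline
Truncation step & quasi-projection property & the same\\
\hline
Constant in \eqref{eq:curv} & $d$ & $1$ (sharp)\\
\hline
Isometry rank & $3\br$ & $2\br$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. Lemma numbers refer to \citet{LZ23}.}\label{tab}
\end{table}

\subsection{Related Literature}

First, the closest work is \citet{LZ23}. We take from it the algorithm, the statement to be proved, and the division of the error into a geometric part, a least squares part and a truncation part. \citet{LZ24} extend that theory to tensor responses and overspecified ranks. For matrices without noise, \citet[Lemmas 3.4 and 3.5]{Wu26} give a one-step bound under rank-$3r$ restricted isometry, and they too represent the update through the inverse normal operator. Their main concern, the sample size needed for spectral initialization, is not treated here.

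Second, inequalities like \eqref{eq:curv} are known as curvature bounds. The case $d=2$, with constant $1$, is due to \citet[Lemma 4.1]{Wei16}. For Tucker tensors, \citet[Lemma 5.2]{Cai20} obtained a constant exponential in $d$, which \citet[Lemma 9]{LZ23} reduced to $d$. Related global bounds were proved by \citet[Lemma 3.1]{BZ21} for tensor trains and by \citet[Section 4.1.4]{BEU25} for constrained Tucker manifolds. Like \citet{Wei16} and \citet{LZ23}, we use the fact that $\X$ may be subtracted freely next to a projection that annihilates it. We have not found the lower bound argument, or the constant $1$ for $d\ge3$, in earlier work.

Finally, the remaining tools are classical. The orthogonal splitting of the tangent space is due to \citet{KL10}. The least squares estimate follows the Galerkin argument of \citet{Cea64}. Inequality \eqref{eq:union} and Proposition~\ref{prop:quasi} come from the error analysis of the higher-order SVD \citep{DDV00,VVM12,Hac12}. We include their proofs for completeness.

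\subsection{Organization of the Paper}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states our one-step bound, with the theorem of Luo and Zhang as a corollary, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:hosvd} defines the two truncation maps, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Notation and Preliminaries}\label{sec:notation}

For vectors, matrices and tensors alike, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the associated (Hilbert-Schmidt) norm. The adjoint of $\A$ is $\A^*$. For a matrix $\M$, we write $\sigma_j(\M)$ for its $j$th largest singular value and $\M^\dagger$ for its pseudoinverse. The set $\mathbb{O}_{p,r}$ consists of the $p\times r$ matrices with orthonormal columns. For $\U\in\mathbb{O}_{p,r}$, we put $P_\U=\U\U^\top$ and $P_\U^\perp=\mathbf{I}-P_\U=\U_\perp\U_\perp^\top$, where $\U_\perp\in\mathbb{O}_{p,p-r}$.

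The mode-$k$ matricization $\Y_{(k)}$ has the mode-$k$ fibers of $\Y$ as its columns, and $\mathcal{T}_k$ is the inverse reshaping. The mode-$k$ rank of $\Y$ is the rank of $\Y_{(k)}$, and the Tucker rank is the tuple of these $d$ ranks. The mode-$k$ product is defined by $(\Y\times_k\M)_{(k)}=\M\Y_{(k)}$. Products along different modes commute, and
\begin{equation}\label{eq:kron}
(\mathcal{C}\times_{j\ne k}\U_j)_{(k)}=\mathcal{C}_{(k)}\U_{-k}^\top,
\qquad
\U_{-k}:=\U_d\otimes\cdots\otimes\U_{k+1}\otimes\U_{k-1}\otimes\cdots\otimes\U_1 .
\end{equation}
Throughout, $\lam:=\min_k\sigma_{r_k}(\X^*_{(k)})>0$.

If $P_1,\ldots,P_d$ are commuting orthogonal projections, $P=P_1\cdots P_d$ and $P_k^\perp=I-P_k$, then every $\Y$ satisfies the union bound
\begin{equation}\label{eq:union}
\|\Y\|^2\le\|P\Y\|^2+\sum_{k=1}^d\|P_k^\perp\Y\|^2 .
\end{equation}
Indeed, each vector of a common orthonormal eigenbasis is fixed by $P$ or by at least one $P_k^\perp$.

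\section{Algorithm}\label{sec:alg}

\subsection{The Geometry of the Tangent Space}\label{sec:geom}

Let $\X=\mathcal{S}\times_{k=1}^d\U_k$ with $\U_k\in\mathbb{O}_{p_k,r_k}$. Let $\V_k$ be the orthonormal factor, with $r_k$ columns, in a QR decomposition of $\mathcal{S}_{(k)}^\top$, and set $\W_k=\U_{-k}\V_k$. By \eqref{eq:kron},
\begin{equation}\label{eq:kill}
P_{\U_k}^\perp\X_{(k)}=0,\qquad \X_{(k)}P_{\W_k}^\perp=0 .
\end{equation}
RGN searches the linear space
\begin{equation}\label{eq:T}
T=T_\X:=\Big\{\mathcal{B}\times_{k=1}^d\U_k+\sum_{k=1}^d\mathcal{T}_k(\U_{k\perp}\mathbf{D}_k\W_k^\top):\
\mathcal{B}\in\mathbb{R}^{r_1\times\cdots\times r_d},\ \mathbf{D}_k\in\mathbb{R}^{(p_k-r_k)\times r_k}\Big\},
\end{equation}
which contains $\X$. If $\X$ has Tucker rank exactly $\br$, this is the tangent space at $\X$ to the manifold of such tensors. We use only the formula \eqref{eq:T}, so the analysis remains valid if an iterate loses rank.

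Define orthogonal projections on the space of tensors by
\[
P_k\Y=\Y\times_kP_{\U_k},\qquad P=P_1\cdots P_d,\qquad
(\Pi_k\Y)_{(k)}=P_{\U_k}^\perp\Y_{(k)}P_{\W_k}.
\]
The $d+1$ summands in \eqref{eq:T} run over the ranges of $P,\Pi_1,\ldots,\Pi_d$. The projection $P_k$ annihilates the range of $\Pi_k$. It fixes the other $d$ ranges pointwise, because by \eqref{eq:kron} a tensor in the range of $\Pi_j$ has the form $\mathcal{C}\times_{l\ne j}\U_l$. Hence the ranges are mutually orthogonal, and the orthogonal projection $P_T$ onto $T$ satisfies
\begin{equation}\label{eq:PT}
P_T=P+\Pi_1+\cdots+\Pi_d,\qquad P_k^\perp P_T=\Pi_k .
\end{equation}

\begin{Lemma}[Rank Bounds]\label{lm:rank}
The tensor $\X^*-P_T\X^*$ and all tensors in $T$ have Tucker rank at most $2\br$.
\end{Lemma}

The assertion about $T$ is well known; see \citet[Lemma 2]{LZ23}.

\subsection{Riemannian Gauss-Newton}

Starting from a tensor $\X^0$ of Tucker rank $\br$, Algorithm 1 of \citet{LZ23} computes
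\begin{equation}\label{eq:rgn}
\Z^{t+1}=\operatorname*{arg\,min}_{\Z\in T_{\X^t}}\|\y-\A(\Z)\|^2,
\qquad \X^{t+1}=\mathcal{H}_\br(\Z^{t+1}),\qquad t=0,1,\ldots
\end{equation}
The least squares problem is solved in the variables $\mathcal{B},\mathbf{D}_1,\ldots,\mathbf{D}_d$ of \eqref{eq:T}. The map $\mathcal{H}_\br$ is the truncated higher-order SVD (T-HOSVD) or its sequential variant (ST-HOSVD); see Appendix~\ref{app:hosvd}.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Quasi-projection and Restricted Isometry}

Only the following standard property of the truncation is needed.

\begin{Proposition}[Quasi-projection]\label{prop:quasi}
Let $\mathcal{H}_\br$ be T-HOSVD or ST-HOSVD. Then $\|\Z-\mathcal{H}_\br(\Z)\|\le\sqrt d\,\|\Z-\Y\|$ for every $\Z$ and every $\Y$ of Tucker rank at most $\br$.
\end{Proposition}

\begin{Definition}[Tensor Restricted Isometry Property; \citealp{RSS17}]
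For a $d$-tuple $\mathbf{s}$, let $R_{\mathbf{s}}$ be the least number such that
\[
(1-R_{\mathbf{s}})\|\Y\|^2\le\|\A(\Y)\|^2\le(1+R_{\mathbf{s}})\|\Y\|^2
\]
whenever $\Y$ has Tucker rank at most $\mathbf{s}$. The map $\A$ has the $\mathbf{s}$-TRIP if $R_{\mathbf{s}}<1$.
\end{Definition}

As in \citet{LZ23}, the noise is measured by
\[
\xi:=\|(\A^*(\eps))_{\max(2\br)}\|=\max_{\mathbf{Q}_1,\ldots,\mathbf{Q}_d}\|\A^*(\eps)\times_{k=1}^dP_{\mathbf{Q}_k}\|,
\qquad \mathbf{Q}_k\in\mathbb{O}_{p_k,\min(2r_k,p_k)} .
\]
Choosing each $\mathbf{Q}_k$ so that its span contains the mode-$k$ fibers of $\Y$ gives
\begin{equation}\label{eq:noise}
\langle\eps,\A(\Y)\rangle\le\xi\,\|\Y\|\qquad\text{for all $\Y$ of Tucker rank at most $2\br$.}
\end{equation}

\subsection{Main Convergence Results}

\begin{Theorem}[One Step of RGN]\label{th:main}
Let $\mathcal{H}_\br$ be T-HOSVD or ST-HOSVD, and let $\A$ have the $2\br$-TRIP. For every initialization and every $t\ge0$, the minimizer in \eqref{eq:rgn} is unique and
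\[
\|\X^{t+1}-\X^*\|\le(\sqrt d+1)\left(\sqrt{\frac{2}{1-R_{2\br}}}\;\frac{\|\X^t-\X^*\|^2}{\lam}+\frac{\xi}{1-R_{2\br}}\right).
\]
\end{Theorem}

The theorem of Luo and Zhang follows with its original constants.

\begin{Corollary}[Theorem 1 of \citealp{LZ23}]\label{cor:LZ}
Let $\mathcal{H}_\br$ be T-HOSVD or ST-HOSVD, let $\A$ have the $3\br$-TRIP, and put
\[
K=d(\sqrt d+1)\Big(\frac{R_{3\br}}{1-R_{2\br}}+1\Big).
\]
If $\|\X^0-\X^*\|\le\lam/(4K)$, then
\begin{equation}\label{eq:LZ}
\|\X^{t+1}-\X^*\|\le K\,\frac{\|\X^t-\X^*\|^2}{\lam}+\frac{\sqrt d+1}{1-R_{2\br}}\,\xi
\qquad\text{for all }t\ge0 .
\end{equation}
When $\eps=0$, the last term vanishes and $\X^t$ converges quadratically to $\X^*$.
\end{Corollary}

\begin{Remark}[Dependence on the Order]
Without noise, and with the isometry constants bounded away from $1$, Theorem~\ref{th:main} gives convergence from a ball of radius of order $\lam/\sqrt d$. The radius in Corollary~\ref{cor:LZ} is of order $\lam/d^{3/2}$. The gain comes from \eqref{eq:curv}, whose constant cannot be lowered for any $d\ge2$. To see this, take the outer products $\X^*=\e_1\circ\cdots\circ\e_1$ and $\X=s\,\e_2\circ\cdots\circ\e_2$ of standard basis vectors. Then $\X^*\perp T_\X$, the two sides of \eqref{eq:curv} equal $1$ and $1+s^2$, and $s\neq0$ can be arbitrarily small.
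\end{Remark}

\begin{Remark}[Rank of the Normal Part]
The proof of Lemma 8 in \citet{LZ23} treats $\X^*-P_T\X^*$ as a tensor of Tucker rank at most $\br$. This holds for matrices but can fail for $d\ge3$. For $\X=\e_1\circ\e_1\circ\e_1$ and $\X^*=(\e_1+\e_2)\circ(\e_1+\e_2)\circ(\e_1+\e_2)$, the rank is $(2,2,2)$. Lemma~\ref{lm:rank} supplies the correct bound, and Corollary~\ref{cor:LZ} confirms that their theorem is unaffected.
\end{Remark}

\section{Conclusion and Discussions}\label{sec:concl}

We have derived the second-order convergence of RGN from the observation that the tangent space captures all but a fraction $\rho^2$ of the squared error. The remaining factor $\sqrt d+1$ in Theorem~\ref{th:main} enters only through the truncation.

Two directions seem natural. First, \eqref{eq:curv} does not involve $\A$, so it is also available for the analysis of other Riemannian methods on Tucker tensors. Second, the argument rests on \eqref{eq:union} and \eqref{eq:PT}. It would be useful to know whether a similar covering argument gives an order-free curvature bound for tensor trains or hierarchical tensors.

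\appendix

\section{T-HOSVD and ST-HOSVD}\label{app:hosvd}

Both maps have the form $\mathcal{H}_\br(\Z)=\widehat P_d\cdots\widehat P_1\Z$, where $\widehat P_k\Y=\Y\times_kP_{\widehat\U_k}$. In T-HOSVD \citep{DDV00}, the columns of $\widehat\U_k$ are $r_k$ leading left singular vectors of $\Z_{(k)}$. In ST-HOSVD \citep{VVM12}, they are $r_k$ leading left singular vectors of $(\widehat P_{k-1}\cdots\widehat P_1\Z)_{(k)}$. Ties may be broken arbitrarily.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:rank}}

Let $\Y$ be one of the tensors in question, and write $\Y=P_k\Y+P_k^\perp\Y$. The first term has mode-$k$ rank at most $r_k$. So does the second: by \eqref{eq:PT}, its matricization is $P_{\U_k}^\perp\Y_{(k)}P_{\W_k}$ if $\Y\in T$, and it is $P_{\U_k}^\perp\X^*_{(k)}P_{\W_k}^\perp$ if $\Y=\X^*-P_T\X^*$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:quasi}}

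The theorem of \citet{EY36} says that projecting a matrix onto $r$ leading left singular vectors gives a nearest matrix of rank at most $r$ in the norm $\|\cdot\|$. For T-HOSVD, this and \eqref{eq:union} give
\[
\|\Z-\mathcal{H}_\br(\Z)\|^2=\|\Z\|^2-\|\mathcal{H}_\br(\Z)\|^2\le\sum_{k=1}^d\|\widehat P_k^\perp\Z\|^2\le d\,\|\Z-\Y\|^2 .
\]
For ST-HOSVD, consider the orthogonal projections $G_0=I$ and $G_k=\widehat P_k\cdots\widehat P_1$. Since $G_{k-1}\Y$ has mode-$k$ rank at most $r_k$, the same theorem gives
\[
\|G_{k-1}\Z\|^2-\|G_k\Z\|^2=\|\widehat P_k^\perp G_{k-1}\Z\|^2\le\|G_{k-1}(\Z-\Y)\|^2\le\|\Z-\Y\|^2 .
\]
Summing over $k$ proves the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}

\subsubsection{Key Lemma}

\begin{Lemma}[Distance to the Tangent Space]\label{lm:key}
For $\X$ and $T$ as in Section~\ref{sec:geom},
\[
\|\X^*-P_T\X^*\|\le\|\X-\X^*\|^2/\lam .
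\]
\end{Lemma}

\noindent\textbf{Proof.}
Put $\E=\X^*-\X$ and $\rho=\|\E\|/\lam$. Since $\X\in T$, we have $\|\X^*-P_T\X^*\|^2=\|\E\|^2-\|P_T\E\|^2$. So we must show that $\|P_T\E\|^2\ge(1-\rho^2)\|\E\|^2$, and we may assume $\rho<1$.

Fix $k$ and let $\F=P_{\U_k}^\perp\E_{(k)}$, which equals $P_{\U_k}^\perp\X^*_{(k)}$ by \eqref{eq:kill}. Then $\F=\M\X^*_{(k)}$ for $\M=\F(\X^*_{(k)})^\dagger$, and $\|\M\|\le\|\F\|/\lam$. By \eqref{eq:kill} again,
\[
\|\F P_{\W_k}^\perp\|=\|\M\,\E_{(k)}P_{\W_k}^\perp\|\le\|\M\|\,\|\E\|\le\rho\,\|\F\| .
\]
Hence $\|\F P_{\W_k}\|^2\ge(1-\rho^2)\|\F\|^2$, that is, $\|\Pi_k\E\|^2\ge(1-\rho^2)\|P_k^\perp\E\|^2$. Now \eqref{eq:PT} and \eqref{eq:union} give
\[
\|P_T\E\|^2=\|P\E\|^2+\sum_{k=1}^d\|\Pi_k\E\|^2
\ge(1-\rho^2)\Big(\|P\E\|^2+\sum_{k=1}^d\|P_k^\perp\E\|^2\Big)
\ge(1-\rho^2)\|\E\|^2 . \quad\blacksquare
\]

\subsubsection{Completion of the Proof}

Write $R=R_{2\br}$ and $T=T_{\X^t}$. By Lemma~\ref{lm:rank} and the TRIP, $\A$ is injective on $T$, so the minimizer $\Z=\Z^{t+1}$ is unique. Split its error as
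\[
\Z-\X^*=\D-\N,\qquad \D=\Z-P_T\X^*\in T,\qquad \N=\X^*-P_T\X^*\perp T .
\]
By Lemma~\ref{lm:rank}, both $\D$ and $\N$ have Tucker rank at most $2\br$. The least squares residual $\y-\A(\Z)=\A(\N)-\A(\D)+\eps$ is orthogonal to $\A(\D)$. The Cauchy-Schwarz inequality, \eqref{eq:noise} and the TRIP therefore give
\[
\|\A(\D)\|^2=\langle\A(\N),\A(\D)\rangle+\langle\eps,\A(\D)\rangle
\le\Big(\sqrt{1+R}\,\|\N\|+\frac{\xi}{\sqrt{1-R}}\Big)\|\A(\D)\| ,
\]
and so
\[
\|\D\|\le\frac{\|\A(\D)\|}{\sqrt{1-R}}\le\sqrt{\frac{1+R}{1-R}}\,\|\N\|+\frac{\xi}{1-R}.
\]
Since $\frac{1+R}{1-R}+1=\frac{2}{1-R}$, the triangle inequality in $\mathbb{R}^2$ yields
\[
\|\Z-\X^*\|=\sqrt{\|\D\|^2+\|\N\|^2}\le\sqrt{\frac{2}{1-R}}\,\|\N\|+\frac{\xi}{1-R}.
\]
Lemma~\ref{lm:key} gives $\|\N\|\le\|\X^t-\X^*\|^2/\lam$. Finally, Proposition~\ref{prop:quasi} with $\Y=\X^*$ gives
\[
\|\X^{t+1}-\X^*\|\le\|\mathcal{H}_\br(\Z)-\Z\|+\|\Z-\X^*\|\le(\sqrt d+1)\|\Z-\X^*\| . \quad\blacksquare
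\]

\subsection{Proof of Corollary~\ref{cor:LZ}}

Since $R_{2\br}\le R_{3\br}<1$, Theorem~\ref{th:main} applies. It implies \eqref{eq:LZ} because, for $d\ge2$,
\[
\sqrt{\frac{2}{1-R_{2\br}}}\le\frac{d}{1-R_{2\br}}\le d\Big(\frac{R_{3\br}}{1-R_{2\br}}+1\Big).
\]
If $\eps=0$, the numbers $u_t=K\|\X^t-\X^*\|/\lam$ satisfy $u_0\le1/4$ and $u_{t+1}\le u_t^2$. Hence $u_t\le4^{-2^t}$ for all $t\ge0$. \hfill$\blacksquare$

\end{document}
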